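# Sharp Vapnik-Chervonenkis bounds for one-input neural networks with spline activations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider networks with one input, one hidden layer of $n$ nodes sharing an activation function $h$, a linear output node and unrestricted weights. Let $h$ be any continuous piecewise linear function with $s\ge1$ knots, or any spline of degree $d\ge1$ with $s$ simple knots. We prove that, as $n\to\infty$ with $s$ and $d$ fixed, the pseudo dimension is $(2s+o(1))n$ and the VC dimension is $(s+o(1))n$. These are the values for splines with $sn$ free knots, although the network has only $3n+1$ parameters. For all $n$ and $s$, we also show that the largest pseudo dimension over continuous piecewise linear $h$ with at most $s$ knots has order $n\min\{s,\log 2ns\}$.

## 1. Introduction

Background on generalization bounds for real valued networks can be found in Hole's paper *Vapnik-Chervonenkis generalization bounds for real valued neural networks* and in Anthony and Bartlett (1999). Hole's main combinatorial estimate, his lemma 3, concerns one hidden layer of piecewise linear nodes with $s$ knots each. For one input and $W=3n+1$ parameters, it bounds the growth function by $m^{(s+1)W}$, and hence the pseudo dimension by $O(sn\log 2ns)$. The factor $s$ matters, because he handles smooth sigmoids by polygonal approximation, and $s$ then grows with the required accuracy. We determine how far this estimate can be improved. The main result can be summarized as follows:

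> Fix any continuous piecewise linear activation function with $s$ knots. In a sufficiently wide network with one input and one hidden layer, each node contributes almost exactly $2s$ to the pseudo dimension, whatever the positions of the knots and the slopes between them.

Two improvements of Hole's bound are available by known methods. The parameter counting of Bartlett, Maiorov and Meir (1998) and Bartlett, Harvey, Liaw and Mehrabian (2019) removes the factor $s$ and gives $O(n\log 2ns)$. Counting sign changes, as Hole does for the error function, removes the logarithm and gives $2sn+2$. The second bound looks wasteful. It treats the $s$ knots and $s$ slope changes of a node as independent, when three parameters determine all of them. Nevertheless it is asymptotically exact (theorem 1). Moreover, in the worst case over $h$, the smaller of the two bounds has the right order for all $n$ and $s$ (theorem 2). So either factor can be removed, but not both.

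Among earlier lower bounds, Sontag (1992) showed that $n$ sigmoidal nodes shatter about $2n$ points, and he designed a special analytic sigmoid with infinite VC dimension. The local shattering method of Erlich, Chazan, Petrack and Levy (1997) gives bounds up to the number of parameters. The superlinear bounds of Maass (1994), Sakurai (1993) and Bartlett et al. (2019) use many inputs, and the bound of Csikós, Kupavskii and Mustafa (2018) for unions of half spaces needs at least four. I know of no earlier lower bound for one input and an arbitrary given spline activation in which the coefficient of $n$ grows with $s$.

On notation: We write $u_+=\max\{u,0\}$ and $[Q]=\{1,\dots,Q\}$. Logarithms are to base 2, and $c,C,c_0$ are positive absolute constants. A *truncated power* is a function $p\mapsto(p-\theta)_+^d$, and $\theta$ is its knot. Unless something else is said, polynomials have degree at most $d$.

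The paper is arranged as follows. Section 2 contains definitions and the upper bounds. Sections 3 and 4 state the two lemmas behind the main theorem, which is proved in section 5. Section 6 treats networks of a given width. Sections 7 and 8 apply the results to Hole's setting. The longer auxiliary proofs are in the appendices.

## 2. Dimensions, knots and upper bounds

For $h:\mathbf R\to\mathbf R$, let $F_n(h)$ be the class of functions

$$f(p)=w_0+\sum_{i=1}^n w_i\,h(u_i+v_ip),\qquad w_i,u_i,v_i\in\mathbf R.$$

The *pseudo dimension* $P_n(h)$ is the VC dimension of the family of sets $f^+=\{(p,t)\mid t>f(p)\}$, where $f\in F_n(h)$. Let $V_n(h)$ be the VC dimension of the family of sets $\{p\mid f(p)>0\}$. Clearly $V_n(h)\le P_n(h)$.

Let $d\ge1$. We say that $h$ has a *knot of order $d$* at $\beta$ if $h$ is continuous at $\beta$ and

$$h(\beta+u)=q(u)+\gamma u_+^d+o(|u|^d)\qquad(u\to0)\tag{1}$$

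for some polynomial $q$ and some $\gamma\ne0$. A knot of order 1 is a corner, that is, a point with different finite one-sided derivatives. A *spline of degree $d$ with $s$ simple knots* is a function

$$h(u)=q(u)+\sum_{j=1}^s\gamma_j(u-\beta_j)_+^d\tag{2}$$

with $q$ a polynomial, the $\beta_j$ distinct and the $\gamma_j$ nonzero. For $d=1$ these are the continuous piecewise linear functions with $s$ knots.

**Lemma 1.** *If $h$ has the form (2), then $P_n(h)\le2sn+d+1$ and $V_n(h)\le sn+d+1$.*

*Proof.* Suppose that a spline $g$ of degree $d$ with $r$ simple knots has strictly alternating signs at $m$ points. By the mean value theorem, the piecewise linear function $g^{(d-1)}$ alternates at $m-d+1$ points. It therefore has at least $m-d$ pieces, so $m\le r+d+1$.

Points $(p_i,t_i)$ shattered by the sets $f^+$ have distinct $p_i$, which we take in increasing order. If $f_1,f_2$ realize the two alternating labelings, then $f_1-f_2$ alternates strictly at the $p_i$ and has at most $2sn$ knots. For $V_n$, take $f$ realizing an alternating labeling and subtract a small positive constant. ■

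Bartlett et al. (2019) prove that a network with $W$ parameters and $U>2$ computation nodes in $L$ layers, with piecewise linear activations having $s+1$ pieces, has VC dimension $O(LW\log sU)$. Connections may skip layers. Feeding $t$ to the output node as an extra input, we get

$$P_n(h)\le Cn\log 2ns\tag{3}$$

when $h$ is piecewise linear with at most $s$ knots.

We will need two elementary tools.

**Observation.** *Given $r$ disjoint compact intervals and a polynomial on each, there is a linear combination of $r(d+1)$ truncated powers which agrees with the given polynomial on each interval.*

Indeed, $d+1$ functions $(p-\theta)^d$ with distinct $\theta$ span the polynomials. So we may proceed from left to right, using $d+1$ knots just to the left of each interval.

**Lemma 2.** *Let $h$ have a knot of order $d$, let $X\subseteq\mathbf R$ be finite, and let $\bar F_n$ be the closure in $\mathbf R^X$ of the restriction of $F_n(h)$ to $X$. Then every linear combination of $r$ truncated powers belongs to $\bar F_{r+d^2}$.*

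*Proof.* Note that $\bar F_n+\bar F_{n'}\subseteq\bar F_{n+n'}$. In (1), at least one of $q(u)$ and $q(u)+\gamma u^d$ has degree exactly $d$. Choose $a$ so that all the numbers $p-a+i$, with $p\in X$ and $0\le i\le d$, lie on the corresponding side of 0.

For $1\le k\le d$, take the forward difference of order $d-k$ and step 1 of the function $p\mapsto\mu^{-d}h(\beta+\mu(p-a))$. It uses at most $d$ nodes. As $\mu\downarrow0$ it equals $A_kp^k+q_\mu(p)+o(1)$ on $X$, where $A_k\neq0$ is independent of $\mu$ and $\deg q_\mu<k$. Constants belong to $\bar F_0$, so by induction all polynomials of degree at most $k$ belong to $\bar F_{kd}$.

Finally, the single node $\gamma^{-1}\mu^{-d}h(\beta+\mu(p-\theta))$ equals $(p-\theta)_+^d$ plus a polynomial plus $o(1)$ on $X$. Use $r$ such nodes, cancel the total polynomial by an element of $\bar F_{d^2}$, and let $\mu\downarrow0$. ■

## 3. Shattering with prescribed coefficients

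A node with activation (2) can place knots at $a+b\beta_1,\dots,a+b\beta_s$, with coefficients proportional to $\gamma_1,\dots,\gamma_s$. To imitate $s$ free knots we must overcome two constraints: the coefficients are tied together, and so are the positions.

The next lemma deals with the coefficients. It says that $R$ truncated powers can shatter $2R$ points even if their coefficients are fixed before the labels are known, provided a few additional terms are allowed.

**Lemma 3.** *Let $d\ge1$ and $\alpha>0$. For arbitrarily large integers $R$ there are distinct points $x_1,\dots,x_{2R}\in(0,1)$, real numbers $w_1,\dots,w_R$, and functions*

$$g_\sigma(x)=\sum_{r=1}^Rw_r\,(x-\theta_r^\sigma)_+^d+e_\sigma(x),\qquad\sigma\in\{-1,1\}^{2R}\cup\{*\},$$

*with the following properties.*

(i) *All $\theta_r^\sigma$ lie in $(0,1)$, and each $e_\sigma$ is a linear combination of at most $\alpha R$ truncated powers with knots in $(0,1)$.*

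(ii) *$\sigma_i\big(g_\sigma(x_i)-g_*(x_i)\big)>0$ for all $\sigma\in\{-1,1\}^{2R}$ and all $i$.*

The proof is in Appendix 1. We take many blocks of points, each shattered by small changes of the knots and coefficients of its own reference function. When a block needs different coefficients, it takes over those of another block with the same labels. Thus the coefficients are only permuted.

## 4. Moving $s$ knots with two parameters

Let $\beta_1,\dots,\beta_s$ be distinct reals, and put $\phi_j(a,b)=a+b\beta_j$. Fix an integer $K\ge1$. We use the following terms.

- A *system of size $N$* consists of families $\mathcal I_1,\dots,\mathcal I_s$, each made up of $N$ pairwise disjoint compact intervals of positive length.
- A *request* selects one of the $K$ equal open parts of each interval in each family.
- An *answer of length $N'$* to a request is a list $z_1,\dots,z_{N'}\in\mathbf R^2$ such that, for every $j$, the numbers $\phi_j(z_1),\dots,\phi_j(z_{N'})$ lie in the selected parts of $N'$ different members of $\mathcal I_j$.

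A system has *loss at most $\alpha$* if every request has an answer of length at least $(1-\alpha)N$.

**Lemma 4.** *For all $s,K\ge1$ and $\alpha>0$ there is an integer $N_0=N_0(s,K,\alpha)$ with the following property. For all distinct $\beta_1,\dots,\beta_s$ and every positive multiple $N$ of $N_0$, there is a system of size $N$ with loss at most $\alpha$.*

The proof is in Appendix 2. Each point of an answer satisfies $s$ conditions with only two coordinates. This is possible because the request is allowed to influence which intervals are served by the same point.

## 5. Wide networks

**Theorem 1.** *For all integers $s,d\ge1$ and all $\epsilon>0$ there is an $n_0=n_0(s,d,\epsilon)$ with the following property. If $h:\mathbf R\to\mathbf R$ has at least $s$ knots of order $d$ and $n\ge n_0$, then*

$$P_n(h)\ge(2s-\epsilon)n\qquad\text{and}\qquad V_n(h)\ge(s-\epsilon)n.$$

*Consequently, every spline $h$ of degree $d$ with $s$ simple knots satisfies*

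$$\lim_{n\to\infty}\frac{P_n(h)}n=2s,\qquad\lim_{n\to\infty}\frac{V_n(h)}n=s.$$

*Proof.* Let $\alpha>0$, and apply lemma 3 with $R\ge(d^2+d+1)/\alpha$. Choose $\mu>0$ so that all the quantities in its part (ii) exceed $4\mu$. Choose $K$ so that moving every $\theta_r^\sigma$ by at most $1/K$ changes each $g_\sigma(x_i)$ by less than $\mu$, also for $\sigma=*$. These choices depend only on $d$ and $\alpha$.

Let $\beta_1,\dots,\beta_s$ be knots of $h$, with coefficients $\gamma_j$ in (1). By lemma 4, take a system with loss at most $\alpha$ whose size $N$ is a multiple of $N_0(s,K,\alpha)$.

*The points.* For $I=[u_I,u_I+\ell_I]\in\mathcal I_j$ and $\lambda>0$, put

$$\chi_I(x)=\beta_j+\lambda(u_I+\ell_Ix).$$

Members of different families are regarded as different intervals. For small $\lambda$, the $sN$ intervals $J_I=\chi_I([0,1])$ are pairwise disjoint. Let $X$ consist of the $2sRN$ points $\chi_I(x_i)$.

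We claim that if $\lambda$ is small enough, then for every assignment $I\mapsto\sigma(I)\in\{-1,1\}^{2R}\cup\{*\}$ there is a network $f$ with at most $(1+3s\alpha)RN$ nodes such that

$$\left|\frac{f(\chi_I(x_i))}{\gamma_j\ell_I^d}-g_{\sigma(I)}(x_i)\right|<2\mu\qquad\text{for all } j,\ I\in\mathcal I_j\text{ and } i.\tag{4}$$

There are finitely many assignments, so it suffices to treat one.

*The main nodes.* For $(a,b)\in\mathbf R^2$ consider the node

$$\psi_{a,b}(p)=\Big(\frac{1+\lambda b}{\lambda}\Big)^d\,h\Big(\frac{p-\lambda a}{1+\lambda b}\Big).\tag{5}$$

At $p=\beta_j+\lambda v$ the argument of $h$ is $\beta_j+\lambda(v-\phi_j(a,b))/(1+\lambda b)$. Hence (1) gives

$$\psi_{a,b}(\beta_j+\lambda v)=\gamma_j\big(v-\phi_j(a,b)\big)_+^d+(\text{a polynomial in }v)+o(1)\tag{6}$$

as $\lambda\downarrow0$, uniformly for bounded $v$. The polynomial may depend on $\lambda$.

For each $r\in[R]$, make the request which selects in each $I$ a part whose closure contains $u_I+\ell_I\theta_r^{\sigma(I)}$. Take an answer of length at least $(1-\alpha)N$, and include the node $w_r\psi_{a,b}$ for each of its points $(a,b)$. In total this uses at most $RN$ nodes, and the points $(a,b)$ do not depend on $\lambda$.

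Consider such a node on $J_I$, where $I\in\mathcal I_j$, using the coordinate $x$. If $\phi_j(a,b)\notin I$, then by (6) it is a polynomial plus $o(1)$. If $\phi_j(a,b)\in I$, it is a polynomial plus $o(1)$ plus

$$\gamma_j\ell_I^d\,w_r(x-\theta')_+^d,\qquad\text{where }|\theta'-\theta_r^{\sigma(I)}|\le1/K.$$

For each pair $(r,I)$ the second case occurs for at most one point of the $r$th answer. It fails to occur for at most $\alpha sRN$ pairs.

*The corrections.* For each of those pairs, add the multiple of a truncated power in $p$ which equals $\gamma_j\ell_I^dw_r(x-\theta_r^{\sigma(I)})_+^d$ on $J_I$. In the same way add the terms of $\gamma_j\ell_I^de_{\sigma(I)}(x)$ for every $I$. Each added term has its knot in $J_I$, so it is a polynomial on each of the other intervals. Finally use the observation of section 2 to cancel the accumulated polynomial on every $J_I$.

On $J_I$ the resulting function is $\gamma_j\ell_I^d\tilde g+o(1)$, where $\tilde g$ arises from $g_{\sigma(I)}$ by moving each $\theta_r^{\sigma(I)}$ by at most $1/K$. So it satisfies (4) for small $\lambda$. Fix such a $\lambda$. The corrections use at most $sN(2\alpha R+d+1)$ truncated powers. Since (4) is an open condition, lemma 2 yields a network satisfying (4) with at most

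$$RN+sN(2\alpha R+d+1)+d^2\le(1+3s\alpha)RN$$

nodes. This proves the claim.

*Conclusion.* Let $f_*$ be the network for the assignment which is $*$ everywhere. If $f$ belongs to an assignment of sign vectors, then by (4) the sign of $f-f_*$ at $\chi_I(x_i)$ is that of $\gamma_j\sigma(I)_i$. Thus

$$\text{the differences } f-f_*\text{ realize every strict sign pattern on }X.\tag{7}$$

It follows that $P_n(h)\ge2sRN$ if $n\ge(1+3s\alpha)RN$. Since $f-f_*$ is itself a network, also $V_n(h)\ge2sRN$ if $n\ge2(1+3s\alpha)RN$. Taking the largest admissible multiple $N$ of $N_0$, we obtain

$$P_n(h)\ge\frac{2sn}{1+3s\alpha}-2sRN_0,\qquad V_n(h)\ge\frac{sn}{1+3s\alpha}-2sRN_0.$$

Now choose $\alpha$ small and then $n$ large. The statement about splines follows with lemma 1. ■

For instance, the clipped linear function $h(u)=\max\{-1,\min\{u,1\}\}$ from Hole's section 11 has $P_n(h)=(4+o(1))n$. Any function with infinitely many corners has $V_n(h)/n\to\infty$.

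## 6. Networks of a given width

By (3), the threshold $n_0(s,1,1)$ must be at least exponential in $s$. The proof above gives a much larger threshold, of tower type. If we give up the exact constant, we can get explicit bounds.

The *spread* of a finite set of reals is its diameter divided by its smallest gap. A single point has spread 1.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for all $n,s\ge1$.*

(i) *Every continuous piecewise linear $h$ with $s$ knots satisfies $V_n(h)\ge cn\min\{s,\sqrt{\log2n}\}$.*

(ii) *If some $s'$ of the knots of such an $h$ have spread at most $\sqrt n$, then $V_n(h)\ge cn\min\{s',\log2n\}$.*

(iii) *With the maxima taken over continuous piecewise linear $h$ having at most $s$ knots,*

$$cn\min\{s,\log2ns\}\le\max_hV_n(h)\le\max_hP_n(h)\le Cn\min\{s,\log2ns\}.$$

The proof is in Appendix 3.

Suppose that the set of all knots has spread at most $\sqrt n$. Then $s\le\sqrt n+1$, so (ii), lemma 1 and (3) show that both dimensions have order $n\min\{s,\log2n\}$ for that particular $h$. For arbitrarily placed knots, I do not know whether the square root in (i) can be removed.

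## 7. First example: sharp learning

In Hole's sharp, noiseless model, the error of $f$ relative to a target $f_0$ is the probability that $|f(p)-f_0(p)|>\kappa$. His bounds apply to every learning algorithm. The following corollary shows that, for wide networks, no bound of this kind can avoid the product $sn$. The input distribution is the familiar one of Ehrenfeucht, Haussler, Kearns and Valiant (1989).

**Corollary 1.** *Let $h$ have at least $s\ge1$ corners, and let $n$ be sufficiently large in terms of $s$. Let $\kappa>0$ and $0<\epsilon\le1/4$. There are a target $f_0\in F_n(h)$, an input distribution and a learning algorithm with values in $F_n(h)$ such that the training error is zero almost surely, while for every sample size*

$$m\le\frac{(2s-1)n}{16\epsilon}$$

*the global error exceeds $\epsilon$ with probability at least $1/2$.*

*Proof.* Put $v=(2s-1)n$. By the proof of theorem 1, statement (7) holds on a set of $v+1$ points, with all the networks in $F_n(h)$. Multiply the finitely many networks by a small positive constant, so that $|f-f_*|<\kappa$ on these points, and let $f_0=f_*+\kappa$. Then $|f-f_0|\le\kappa$ at exactly those points where $f>f_*$.

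Give mass $4\epsilon/v$ to each of $v$ points, and the remaining mass to the last point. Let the algorithm return a network with $f>f_*$ exactly at the sampled points. The expected number of draws among the first $v$ points is at most $v/4$. So with probability at least $1/2$, half or more of them are unseen, and the error is then at least $2\epsilon$. ■

The scaling step shows that the corollary also holds under Hole's constraint $\sum_{i\ge1}|w_i|\le M$, for any $M>0$.

## 8. Second example: polygonal sigmoids

Let $h(u)=(2\pi)^{-1/2}\int_0^ue^{-t^2/2}\,dt$. Hole proves that networks with this activation and no hidden thresholds have pseudo dimension at most $4n$.

His argument also works with thresholds. A nonzero linear combination of $r$ Gaussian densities with distinct variances has at most $2r-2$ zeros (Kalai, Moitra and Valiant 2010). By perturbing the variances, any combination of $r$ Gaussian densities has at most $2r-2$ sign changes. If $m$ points are shattered, then $(f_1-f_2)'$, with $f_1,f_2$ as in lemma 1, has at least $m-2$ sign changes. Taking $r=2n$ gives $P_n(h)\le4n$.

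**Corollary 2.** *If $g$ is continuous and piecewise linear with finitely many knots, and $|g-h|\le\delta$ on $[1,2]$, then*

$$\lim_{n\to\infty}\frac{P_n(g)}n\ge\frac1{\sqrt{40\delta}}-2.$$

*Proof.* Let $g$ have $s$ knots, so that the limit is $2s$. The function $g$ is affine on a subinterval of $[1,2]$ of length $\ell\ge1/(s+1)$, and $h''\le-1/10$ there. The second difference of $g-h$ with step $\ell/2$ gives $\ell^2/40\le4\delta$. Hence $s+1\ge(160\delta)^{-1/2}$. ■

Thus, in the limit of large width, every polygonal approximation of this sigmoid multiplies the pseudo dimension by a factor of order at least $\delta^{-1/2}$. The corresponding factor in Hole's treatment of smooth sigmoids is a property of the approximating networks themselves. This says nothing against other $\delta$-dense classes, such as the original class.

## Appendix 1: Proof of lemma 3

We work on a long interval. An affine change of variable at the end brings all points and knots into $(0,1)$.

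*One block.* This step is local shattering in the sense of Erlich et al. (1997). Fix an integer $L\ge2(d+1)/\alpha$. In $[0,3L+1]$ put

$$\theta_l^0=3l-2,\qquad\xi_{2l-1}=3l-1,\qquad\xi_{2l}=3l\qquad(l\in[L]).$$

For $\theta,w\in\mathbf R^L$ let $G_i(\theta,w)=\sum_lw_l(\xi_i-\theta_l)_+^d$. The map $G=(G_1,\dots,G_{2L})$ is smooth near $(\theta^0,\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Its Jacobian there is block triangular, with the invertible diagonal blocks

$$\begin{pmatrix}-d&1\\-d\,2^{d-1}&2^d\end{pmatrix}.$$

So for each $\omega\in\{-1,1\}^{2L}$, the directions in which every $\omega_iG_i$ has positive derivative form a nonempty open cone. Choose in it a vector $(y_\omega,u_\omega)\in\mathbf Z^L\times\mathbf Z^L$ with $u_\omega\ne0$. Let $O$ be a convex open neighborhood of $(\theta^0,\mathbf 1)$ on which $|\theta_l-\theta_l^0|<1$ for all $l$, and on which all these derivatives stay positive.

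Put $U=\sum_\omega\|u_\omega\|_1$, let $D\ge4U/\alpha$ be an integer, and let $Z=[D]^L$. Define $w(z)=\mathbf 1+\eta z$, with $\eta>0$ so small that

$$(\theta^0,w(z))+\eta q(y_\omega,u_\omega)\in O$$

for all $z\in Z$, all $\omega$ and $0\le q\le D$. Integrating along a segment, we get

$$\omega_i\Big[G_i\big(\theta^0+\eta qy_\omega,\;w(z+qu_\omega)\big)-G_i\big(\theta^0,w(z)\big)\Big]>0\qquad(1\le q\le D).\tag{8}$$

*Many blocks.* Take disjoint translates of $[0,3L+1]$, one for each $z\in Z$, each with its $2L$ points. Let $R=LD^L$, and let $w_1,\dots,w_R$ list the numbers $w_l(z)$, with multiplicity.

In all the functions below, a term with its knot in one block is a polynomial on each other block. We cancel these polynomials by the observation of section 2, at a cost of $(d+1)D^L$ additional terms. It is therefore enough to describe each block separately. For $g_*$, give block $z$ the knots $\theta^0$ and the coefficients $w(z)$.

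Now let $\sigma\in\{-1,1\}^{2R}$, and let $\omega(z)$ be its pattern on block $z$. Call $z$ *regular* if there is an integer $q\ge1$ such that $z+qu_{\omega(z)}$ lies in $Z$ and has the same pattern as $z$. In that case put $\pi(z)=z+qu_{\omega(z)}$ for the least such $q$. Note that $q\le D$.

The map $\pi$ is injective, since $z$ is the nearest predecessor of $\pi(z)$ with the same pattern, in the direction determined by that pattern. Extend $\pi$ to a permutation of $Z$.

For $g_\sigma$, give block $z$ the coefficients $w(\pi(z))$. In this way each of $w_1,\dots,w_R$ is used exactly once.

- If $z$ is regular, use the knots $\theta^0+\eta qy_{\omega(z)}$. Then (8) gives property (ii) on this block.
- If $z$ is not regular, use the knots $\theta^0$, and add $2L$ truncated powers with knots $\xi_i-1/2$. Their values at the $\xi_i$ form an invertible triangular matrix, so their coefficients can be chosen to give (ii).

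For fixed $\omega$, each coset of $\mathbf Zu_\omega$ contains at most one irregular $z$ with pattern $\omega$. Each coset meeting $Z$ contains a point $z\in Z$ with $z+u_\omega\notin Z$, and there are at most $\|u_\omega\|_1D^{L-1}$ such points. Hence at most $UD^{L-1}$ blocks are irregular. The number of additional terms is at most

$$2LUD^{L-1}+(d+1)D^L=\Big(\frac{2U}D+\frac{d+1}L\Big)R\le\alpha R.$$

Since $D$ can be arbitrarily large, so can $R$. ■

## Appendix 2: Proof of lemma 4

A map $z\mapsto\lambda z+z^0$ of the plane, with $\lambda>0$, carries a system to a *copy*, in which each $I\in\mathcal I_j$ is replaced by $\lambda I+\phi_j(z^0)$. It carries answers to answers. Taking unions of copies translated far apart in the direction $(1,0)$, we see that it suffices to construct a system of one size $N_0$ independent of the $\beta_j$.

We use induction on $s$. For $s=1$, a single interval will do. For $s>1$, take a system for $\beta_1,\dots,\beta_{s-1}$ of size $N=N_0(s-1,K,\alpha/2)$ with loss at most $\alpha/2$.

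The idea is to use copies of this system at many scales. Their answers can be moved slightly, and we use this freedom to serve the last family. A request may distribute the answers unevenly at each scale, but the deviations at different scales are orthogonal.

*Preparation.* For each of the $K^{(s-1)N}$ requests, fix an answer, and pad it to a list of exactly $N$ points by adding at most $\alpha N/2$ arbitrary *dummy* points. Concatenate the lists into $z_1,\dots,z_Q$, where $Q=NK^{(s-1)N}$.

The selected parts are open. So there is a $\tau>0$ such that every fixed answer remains an answer when each of its points is moved, independently, by less than $\tau$ in the direction $\pm(1,0)$.

Put $v_i=\phi_s(z_i)$ and $V=\max_i|v_i|$. Choose $\lambda\in(0,1/2)$ with $\lambda(2V+1)<\tau$, and let $T=\lceil4Q/\alpha^2\rceil$. For a word $x=x_1\dots x_l$ over $[Q]$, put

$$v(x)=\sum_{k=1}^l\lambda^{k-1}v_{x_k}.$$

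*The new system.* For each level $l=0,\dots,T-1$ and each word $y$ of length $l$, take $Q^{T-l}$ copies of the old system under maps

$$z\mapsto\lambda^lz+z^0,\qquad\phi_s(z^0)=v(y).$$

The condition confines $z^0$ to a line on which every $\phi_j$ with $j<s$ is nonconstant. Choosing the points $z^0$ successively far out on their lines, we make the $j$th families of different copies disjoint for every $j<s$. Their union is the new $\mathcal I_j$. It has $N_0=TQ^TN$ members, and $N_0$ does not depend on the $\beta_j$.

To each word $x$ of length $T$, attach $TN$ intervals contained in $(v(x)-\lambda^T,v(x)+\lambda^T)$. By using distinct centers and small lengths, we make all these $N_0$ intervals disjoint. They form $\mathcal I_s$.

*Answering a request.* A request restricts to each copy, and there we take the image of the corresponding padded list. This gives $N_0$ points, counted with multiplicity. At most $\alpha N_0/2$ of them are dummies.

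The image of $z_i$ in a copy belonging to a word $y$ of length $l$ receives the *label* $yi$. Its $\phi_s$-value is $v(yi)$. Join this point to all the intervals attached to words that extend $yi$. Every number in such an interval is at distance at most

$$2V\lambda^{l+1}+\lambda^T<\lambda^l\tau$$

from $v(yi)$. So a point which is not a dummy can be moved in the direction $\pm(1,0)$ until its $\phi_s$-value lies in the selected part of any interval joined to it, without affecting the conditions for $j<s$.

It remains to find a matching of size at least $(1-\alpha/2)N_0$ in this bipartite graph. Discarding the dummies and the unmatched points then leaves an answer of length at least $(1-\alpha)N_0$.

*The matching.* Let each point distribute one unit of mass evenly over the words of length $T$ that extend its label. Write $Nm_l(x)$ for the mass which the word $x$ receives from level $l$. Thus

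$$m_l(x)=\frac{\text{number of points with label }x_1\dots x_{l+1}}{NQ^{T-l-1}}.$$

The function $m_l$ depends only on $x_1,\dots,x_{l+1}$. The copies belonging to $x_1\dots x_l$ contain $NQ^{T-l}$ points in all. So the average of $m_l$ over $x_{l+1}$ is 1, and $0\le m_l\le Q$.

For a uniformly random $x$, the variables $m_l(x)-1$ are therefore orthogonal, with second moments at most $Q$. Hence

$$\mathbf E\,\Big|\sum_{l=0}^{T-1}m_l(x)-T\Big|\le\sqrt{TQ}.$$

Share the mass arriving at each word equally among its $TN$ intervals, and scale it down wherever an interval would receive more than 1. The total mass lost is at most

$$Q^TN\sqrt{TQ}=N_0\sqrt{Q/T}\le\alpha N_0/2.$$

We have obtained a fractional matching of weight at least $(1-\alpha/2)N_0$. Every vertex cover has at least this size, so König's theorem gives the required matching. ■

## Appendix 3: Proof of theorem 2

Parts (i) and (ii) use unions of sets. That unions can gain a logarithmic factor in VC dimension was shown by Eisenstat and Angluin (2007), and for half spaces by Csikós et al. (2018). We need the following criterion.

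**Lemma 5.** *Let $t\ge1$ and $N\ge16$ be integers. Let $B$ be a random $t$-element subset of a set with at most $3Nt$ elements. Suppose that*

$$\Pr(x\in B)\le1/N,\qquad\Pr(x,x'\in B)\le16^{-t}/N\quad(x\ne x').$$

*Then the unions of $r=\lfloor N/8\rfloor$ values of $B$, each having positive probability, form a family of VC dimension at least $c_0Nt$.*

*Proof.* Let $S$ be the union of independent copies $B_1,\dots,B_r$ of $B$. If a fixed $t$-element set is contained in $S$, then either some $B_i$ contains two of its elements, or its elements lie in $t$ different sets $B_i$. The probability of this is at most

$$r\binom t2\frac{16^{-t}}N+\Big(\frac rN\Big)^t\le2\cdot8^{-t}.$$

For a fixed set $A$, put $q(A)=\Pr(B\subseteq A)$. We have shown that $\mathbf E\,q(S)\le2\cdot8^{-t}$. So $q(S)\le2^{-t}$ with probability at least $1/2$. On the other hand, $\Pr(S=A)\le q(A)^r$. Hence $S$ takes at least $2^{tr-1}\ge2^{Nt/32}$ values.

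If $v$ is the VC dimension, the Sauer-Shelah lemma gives $2^{Nt/32}\le(3eNt/v)^v$. Since $u\log(3e/u)\to0$ as $u\downarrow0$, the ratio $v/(Nt)$ is bounded below by an absolute constant. ■

*Realizing the unions.* In (i) and (ii) we may assume $n\ge256$, since $V_n(h)\ge1$. Write $h$ in the form (2) with $d=1$. Replacing $h$ by $-h$ if necessary, we may assume that $\gamma_j>0$ for at least half of the knots under consideration. Let $\beta_1,\dots,\beta_t$ be among these, with $t$ specified below.

For $\rho>0$, the nodes (5) satisfy

$$\big(\psi_{a-\rho,b}-2\psi_{a,b}+\psi_{a+\rho,b}\big)(p)=\sum_{j=1}^s\gamma_j\Big(\rho-\Big|\frac{p-\beta_j}\lambda-\phi_j(a,b)\Big|\Big)_+.\tag{9}$$

Given finite sets $A_1,\dots,A_t\subseteq\mathbf R$, we use the input points $\beta_j+\lambda x$ with $x\in A_j$. Suppose $(a,b)$ ranges over a bounded set and $\lambda$ is small. Then at such an input point, (9) is positive if $|x-\phi_j(a,b)|<\rho$ and zero otherwise.

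Let $B$ be the set of input points where (9) is positive, for a random $(a,b)$. A union of $r$ values of $B$ is the positivity set of a network with $3r$ nodes. So it suffices to verify the hypotheses of lemma 5 with $n/2\le N\le n$.

*Proof of (ii).* An affine change of the argument of $h$ does not alter $F_n(h)$. So we may assume that the $s'$ knots lie in $[0,1]$, with gaps at least $n^{-1/2}$. Put

$$t=\min\{\lceil s'/2\rceil,\lfloor(\log n)/8\rfloor\},\qquad N=n,\qquad A_j=\{0,1,\dots,2n\},\qquad\rho=1/2.$$

Let $(a,b)$ be uniform on $[0,n]^2$. Almost surely, $B$ contains exactly one point for each $j$. Conditioning on $b$ shows that a given point lies in $B$ with probability at most $1/n$.

Two points with indices $j\ne j'$ both lie in $B$ only if $(a,b)$ lies in a parallelogram of area $1/|\beta_j-\beta_{j'}|\le\sqrt n$. This has probability at most $n^{-3/2}\le16^{-t}/N$. Lemma 5 now gives (ii).

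*Proof of (i).* We project a high-dimensional grid to the plane, a device also used by Alon (2012) for planar $\epsilon$-nets. Put

$$t=\min\{\lceil s/2\rceil,\lfloor\tfrac12\sqrt{\log n}\rfloor\},\qquad D=16^t,\qquad M=\lfloor n/D^{t-1}\rfloor,\qquad N=MD^{t-1}.$$

Since $D^t\le n$, we have $n/2\le N\le n$. Let $(z_0,\dots,z_t)$ be uniform on $[M]\times[D]^t$, and set

$$(a,b)=z_0(1,0)+\sum_{i=1}^tz_i\Lambda^i(-\beta_i,1).$$

Then $\phi_j(a,b)=z_0+\sum_iz_i\Lambda^i(\beta_j-\beta_i)$ does not involve $z_j$. For sufficiently large $\Lambda$, it determines all the other $z_i$. So it is uniformly distributed on a set $A_j$ of size $N$.

Take $\rho$ smaller than every gap in these sets. Two different points of $B$ determine all of $z_0,\dots,z_t$, so a given pair lies in $B$ with probability at most $1/(ND)$. Lemma 5 gives (i).

*Proof of (iii).* The upper bound follows from lemma 1 and (3). For the lower bound, note that

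$$\min\{s,\log2ns\}\le\min\{s,\log2n\}+\log s.$$

Part (ii), applied to $\min\{s,\lfloor\sqrt n\rfloor\}$ equally spaced knots, gives a lower bound of order $n\min\{s,\log2n\}$. It remains to obtain order $n\log s$ for $s\ge4$. This is the standard use of an oscillating function to read binary digits.

Let $t=\lfloor\log(s-2)\rfloor$. Let $h$ vanish outside $(0,2^t)$, and let it interpolate linearly between its zero values at the endpoints and the values $(-1)^q$ at $q+1/2$, for $q=0,\dots,2^t-1$. It has $2^t+2\le s$ knots. For integers $0\le q_l<2^t$, put

$$f(p)=\sum_{l=1}^nh\big((q_l+\tfrac12)(p-2^{t+2}l)\big).$$

At $p=2^{t+2}l+2^{-i}$, where $0\le i<t$, only the $l$th term is nonzero. It is positive exactly when the $i$th binary digit of $q_l$ is 0. Hence these $nt$ points are shattered. ■

## REFERENCES

Alon, N. 2012. A non-linear lower bound for planar epsilon-nets. *Discrete Comput. Geom.* **47**, 235-244.

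Anthony, M., and Bartlett, P. L. 1999. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press.

Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. 2019. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* **20**(63), 1-17. arXiv:1703.02930.

Bartlett, P. L., Maiorov, V., and Meir, R. 1998. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comp.* **10**, 2159-2173.

Csikós, M., Kupavskii, A., and Mustafa, N. H. 2018. Optimal bounds on the VC-dimension. arXiv:1807.07924.

Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. 1989. A general lower bound on the number of examples needed for learning. *Inform. Comput.* **82**, 247-261.

Eisenstat, D., and Angluin, D. 2007. The VC dimension of k-fold union. *Inform. Process. Lett.* **101**, 181-184.

Erlich, Y., Chazan, D., Petrack, S., and Levy, A. 1997. Lower bound on VC-dimension by local shattering. *Neural Comp.* **9**, 771-776.

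Hole, A. Vapnik-Chervonenkis generalization bounds for real valued neural networks. Preprint, Department of Mathematics, University of Oslo.

Kalai, A. T., Moitra, A., and Valiant, G. 2010. Efficiently learning mixtures of two Gaussians. *Proc. 42nd ACM Symposium on Theory of Computing*, 553-562.

Maass, W. 1994. Neural nets with superlinear VC-dimension. *Neural Comp.* **6**, 877-884.

Sakurai, A. 1993. Tighter bounds of the VC-dimension of three-layer networks. *Proc. World Congress on Neural Networks* **3**, 540-543.

Sontag, E. 1992. Feedforward nets for interpolation and classification. *J. Comp. Syst. Sci.* **45**, 20-48.
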